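# A Communication Threshold for Beating the Gaussian Mechanism in $L_2$ Mean Estimation with Negligible $\delta$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the mean of $n$ vectors in the unit ball of $\mathbb R^d$ under central $(\varepsilon,\delta)$-differential privacy with zero-out adjacency. Each client sends one message of expected length $b$ bits, using public randomness and its own secret seed shared with the server. Recent schemes match the Gaussian mechanism with few bits, which suggests that compression is free. We show that it is not.

Let $D=\ln(1/\delta)$, and assume $\varepsilon<1$, $\ln n\ll D\ll d$ and $\sqrt{dD}/\varepsilon\ll n\ll d/\varepsilon$. If $b\ll d\varepsilon/D$, every protocol has mean square error (MSE) at least $(2-o(1))\,dD/(n\varepsilon)^2$, the MSE of the Gaussian mechanism. If $b\gg(d\varepsilon/D)\ln n$, a computationally inefficient protocol attains half of this MSE. This locates the communication needed to beat the Gaussian mechanism within a factor $\ln n$. The lower bound extends to streaming linear workloads with single participation: below the threshold, no protocol improves the leading constant of the optimally factorized Gaussian matrix mechanism.

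## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly averaging updates computed on clients' devices. The averages must be protected by differential privacy (DP), and the updates are often too large to send in full. Distributed mean estimation (DME) under privacy and communication constraints isolates this difficulty.

Chen et al. (2023) showed that a random sparsification mask, if hidden from the adversary, amplifies privacy. As a result, roughly $n\varepsilon^2$ bits per client give an order-optimal mean square error (MSE). Chen et al. (2024) turned to the leading constant. Their $L_2$ coordinate-subsampled Gaussian mechanism ($L_2$-CSGM) approaches the uncompressed Gaussian mechanism, and they extended the analysis to matrix mechanisms under streaming DP. Liu et al. (2024) reproduced the Gaussian mechanism exactly by channel simulation.

These works measure success against the Gaussian mechanism. Two questions remain. Is that the best a compressed protocol can do? And does matching it mean that compression has cost nothing?

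**Our contribution.** For one-message protocols with negligible $\delta$, in the parameter range stated in the abstract, we show that the answers under heavy compression are yes and no. Recall that $D=\ln(1/\delta)$.

Firstly, we construct a protocol with half the MSE of the Gaussian mechanism whenever $b\gg(d\varepsilon/D)\ln n$ (Theorem 4.1). The server adds Gaussian noise of about half the usual variance and corrects its far tails using the received vectors. We do not know how to implement the correction efficiently.

Secondly, our main result shows that no improvement on the Gaussian constant is possible when $b\ll d\varepsilon/D$ (Theorem 5.1). It allows arbitrary encoders, biased estimators and data-dependent noise. The key step shows that a server with $o(d)$ bits of information about a Gaussian vector cannot thin the tails of that vector in a well-spread direction.

Finally, we extend the lower bound, with its constant, to every streaming linear workload with single participation (Theorem 5.3).

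## 2 Related Work

**Private DME with compression.** Under local DP, optimal randomizers can be compressed with essentially no loss (Feldman and Talwar, 2021), and Isik et al. (2023) study exact optimality under a bit budget. Under central DP, the lower bound of Chen et al. (2023) combines a privacy-only bound with a communication-only bound. Such a combination cannot give Theorem 5.1, since the theorem covers budgets at which either constraint alone permits a smaller error.

**Optimality of Gaussian noise.** Fingerprinting arguments (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2021) and the group-privacy reduction of Steinke and Ullman (2016) give lower bounds up to constants. Our converse starts from these two ideas. Wei et al. (2026) prove high-dimensional optimality of the Gaussian mechanism among additive-noise mechanisms, a class that does not contain ours. Data-dependent mechanisms can remove the factor $D$ for Gaussian data (Hopkins et al., 2023), whereas our inputs are arbitrary. Our recursion over sub-datasets is in the spirit of Cummings and Durfee (2020). The passage from an error covariance to a factorization follows Edmonds et al. (2020) and Nikolov and Tang (2024).

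**Anti-concentration.** For the Gap-Hamming problem, Chakrabarti and Regev (2012) proved that inner products between large subsets of Gaussian space are anti-concentrated. Lemma 5.4 is a relative of their inequality. It is one-sided, and it gives the sharp exponent at a growing number of standard deviations. Conditioning on a shared Gaussian component to remove a correlation also appears in Hadar et al. (2019).

## 3 Preliminaries and Setups

### 3.1 DME and (Non-streaming) DP

Client $i\in[n]$ holds $g_i\in\mathbb R^d$ with $\|g_i\|\le1$, and $\mu=\frac1n\sum_ig_i$. A *$b$-bit protocol* has public randomness $R_0$ and secret seeds $R_1,\dots,R_n$, all independent. Client $i$ computes a message $Y_i$ from $(g_i,R_0,R_i)$ and private coins. The message belongs to a prefix-free set determined by $(R_0,R_i)$, and its expected length is at most $b$ for every input. The server computes $\hat\mu$ from all messages and seeds, $R_0$, and its own coins. We write $b=\infty$ when the server sees the inputs.

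**Definition 3.1.** Two inputs are neighbors if one is obtained from the other by replacing a single $g_i$ with $0$. A protocol is $(\varepsilon,\delta)$-DP if the laws $P,P'$ of $(R_0,\hat\mu)$ on any two neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

This is the adjacency used in the analysis of $L_2$-CSGM. We normalize the minimax MSE of private $b$-bit protocols as
$$\kappa^*(b)=\frac{n^2\varepsilon^2}{dD}\ \inf_{\text{protocols}}\ \sup_{g_1,\dots,g_n}\mathbb E\|\hat\mu-\mu\|^2 .$$
All limits are as $d\to\infty$, with $n,\varepsilon,\delta,b$ depending on $d$ and
$$0<\varepsilon<1,\qquad \ln n=o(D),\qquad D=o(d),\qquad n=\omega\big(\sqrt{dD}/\varepsilon\big).\tag{R}$$
The second condition says that $\delta$ is smaller than every inverse polynomial in $n$. The last says that the MSE of the Gaussian mechanism tends to zero. Together they give $\ln d=o(D)$.

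### 3.2 Channel Simulation and the Gaussian Benchmark

The rejection sampler of Harsha et al. (2010), with reference measure $\mathcal N(0,s^2I_d)$, gives the following.

**Lemma 3.2.** Using a shared seed, a client holding $g$ can give the server an exact sample of $\mathcal N(g,s^2I_d)$ through a prefix-free message of expected length $O(1+\|g\|^2/s^2)$.

Adding $\mathcal N(0,\sigma_{\sf GM}^2I_d)$ to the sum, with $\sigma_{\sf GM}^2=2\ln(1.25/\delta)/\varepsilon^2$, is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014). As in Liu et al. (2024), taking $s^2=\sigma_{\sf GM}^2/n$ reproduces this mechanism exactly. So, for an absolute constant $C_0$,
$$\kappa^*(b)\le2+o(1)\qquad\text{whenever } b\ge C_0(1+n\varepsilon^2/D).\tag{1}$$

### 3.3 DME and Matrix Mechanisms

In the streaming problem, a fresh cohort of $n$ clients arrives in each of $T$ rounds. Row $t$ of $\mathbf G\in\mathbb R^{T\times d}$ is the mean of cohort $t$. The server releases an estimate $\mathbf O$ of $\mathbf{AG}$ row by row, where $\mathbf A$ is lower triangular and invertible. Clients act as in Section 3.1, except that their encoders may also use earlier releases. The pair $(R_0,\mathbf O)$ must be $(\varepsilon,\delta)$-DP. Put
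$$\mathsf{opt}(\mathbf A)=\min\{\|\mathbf B\|_F^2:\ \mathbf A=\mathbf{BC},\ \text{all columns of }\mathbf C\text{ have norm at most }1\}.$$
The optimally factorized Gaussian matrix mechanism has total MSE $d\sigma_{\sf GM}^2\mathsf{opt}(\mathbf A)/n^2$. It is private even for adaptively chosen inputs (Denisov et al., 2022, Theorem 2.1).

**Notation.** Norms without subscripts are Euclidean, information is in nats, $\gamma_d$ is the standard Gaussian measure, and $\bar\Phi$ is the standard normal tail. We use two standard inequalities (Ledoux, 2001):
$$\gamma_d(A)\,\gamma_d\{\operatorname{dist}(\cdot,A)\ge r\}\le e^{-r^2/4},\tag{2}$$
$$\gamma_d(A)\ge1-\bar\Phi(a)\ \Longrightarrow\ \gamma_d\{\operatorname{dist}(\cdot,A)>r\}\le\bar\Phi(a+r).\tag{3}$$

## 4 Differentially Private $L_2$ Mean Estimation with Half the Gaussian Error

Fix an integer $N\ge20$ and let $\eta=1/N$. With $C_1$ a large absolute constant, set
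$$\varepsilon_0=\max(\varepsilon,\eta),\qquad q=\frac{e^\varepsilon-1}{e^{\varepsilon_0}-1},\qquad \sigma^2=\frac{(1+6\eta)D}{\varepsilon_0^2},$$
$$\Delta^2=\max\Big(1,\frac{C_1qd}{b}\Big),\qquad \lambda=\frac{12\Delta\sqrt{\ln n}}{\sigma}.$$
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_d)$. For vectors $(v_i)_{i\in X}$ with $X\subseteq[n]$, write $S_X=\sum_{i\in X}v_i$ and $\varphi_X(y)=\varphi(y-S_X)$. Define, pointwise in $y$,
$$\begin{aligned}
\psi_X(y)&=\sup_{w\in\mathbb R^X}e^{-\lambda\|w\|_1}\,\varphi_X\Big(y-\sum_{i\in X}w_iv_i\Big),\\
K_X&=\min\Big\{\varphi_X,\ \min_{i\in X}\max\big(e^{\varepsilon_0}K_{X\setminus i},\ \tfrac\delta4\psi_X\big)\Big\},\qquad K_\emptyset=\varphi,\\
Q_X&=\max_{X'\subseteq X}e^{-\varepsilon_0|X'|}K_{X\setminus X'}.
\end{aligned}$$
The recursion for $K_X$ limits how fast the density can grow when a client is added. It stops cutting at the floor $\frac\delta4\psi_X$, whose mass is charged to $\delta$. Passing to $Q_X$ limits how fast the density can shrink.

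> **Algorithm 1: Tail-corrected Gaussian mechanism**
>
> 1. Client $i$ is active with probability $q$, as decided by $R_i$. Inactive clients send nothing.
> 2. Each active client sends one bit saying whether $g_i=0$. If $g_i\ne0$, it also transmits $v_i\sim\mathcal N(g_i,\frac{\Delta^2}{d}I_d)$ by Lemma 3.2.
> 3. The server lets $X$ index the received vectors with $\|v_i\|\le3\Delta$.
> 4. It draws $y$ from the sub-probability density $(1-n^{-3})Q_X$, and sets $y=\bot$ with the remaining probability.
> 5. **Return** the projection of $y/(qn)$ onto the unit ball, or $0$ if $y=\bot$.

**Theorem 4.1.** *Assume (R), $n=O(d/\varepsilon)$ and $b=\omega(d\varepsilon\ln n/D)$. For large $d$, Algorithm 1 is an $(\varepsilon,\delta)$-DP $b$-bit protocol whose MSE on every input is at most*
$$\Big(\frac{1+6\eta}{(1-\eta)^2}+o(1)\Big)\frac{dD}{n^2\varepsilon^2}.$$
*Since $N$ is arbitrary, $\kappa^*(b)\le1+o(1)$.*

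The proof is in Appendix A.1.

### 4.1 Compared to the Gaussian Mechanism

The variance of the Gaussian mechanism is dictated by the rare event that its noise is strongly aligned with a client's vector. Algorithm 1 changes the density only where the noise is aligned with a received vector. To do so, the server needs an approximation of each input, here with squared error $\Delta^2=o(D/\ln n)$. This takes many more bits than (1) when $n\ll d/\varepsilon$. The next section shows that nearly all of these bits are necessary.

## 5 Optimality of Gaussian Noise under Heavy Compression

**Theorem 5.1.** *Assume (R).*

*(a) If $b=o(d\varepsilon/D)$, then $\kappa^*(b)\ge2-o(1)$.*

*(b) Without a communication constraint, $\kappa^*(\infty)\ge\frac12-o(1)$.*

*More precisely, fix a positive constant $\kappa$ below $2$ in case (a), or below $\frac12$ in case (b). For large $d$ there is an input distribution, independent of the protocol, under which every private protocol with the given budget has average MSE greater than $\kappa dD/(n\varepsilon)^2$.*

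Combining this with (1) and Theorem 4.1 gives the price of compression.

**Corollary 5.2.** *Assume (R) and $C_0(1+n\varepsilon^2/D)\le b=o(d\varepsilon/D)$, which forces $n=o(d/\varepsilon)$. Then*
$$\kappa^*(b)=2+o(1)\qquad\text{and}\qquad 2-o(1)\le\frac{\kappa^*(b)}{\kappa^*(\infty)}\le4+o(1).$$

For example, take $\varepsilon=\frac12$, $n=d^{3/4}$ and $D=\ln^3d$. Then $d^{3/4}$ bits match the Gaussian mechanism. Raising the budget to any $o(d/\ln^3d)$ leaves the leading constant unchanged, while $\omega(d/\ln^2d)$ bits halve it.

The lower bound carries over to streams.

**Theorem 5.3.** *Assume (R) and $b=o(d\varepsilon/D)$. Every private streaming protocol of Section 3.3 satisfies*
$$\sup\mathbb E\|\mathbf O-\mathbf{AG}\|_F^2\ge(2-o(1))\frac{dD}{n^2\varepsilon^2}\,\mathsf{opt}(\mathbf A).$$
*The supremum is over non-adaptive inputs, and the $o(1)$ is uniform in $T$ and $\mathbf A$. The bound is asymptotically attained, with privacy for adaptive inputs, if also $b=\omega\big(1+n\varepsilon^2\|\mathbf A\|_F^2/(D\,\mathsf{opt}(\mathbf A))\big)$.*

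The sparsified schemes of Chen et al. (2024) belong to our model once their retained coordinates are quantized. Below the threshold, no better accountant, encoder or decoder can take them past their Gaussian benchmarks.

### 5.1 Proof of Theorem 5.1

We give the same random vector to a group of about $\eta D/\varepsilon$ clients, where $\eta$ is a small constant. Accuracy forces a test statistic for this vector to shift. The group sends only $o(d)$ bits, so the far tail of the statistic must shift as well, and this violates group privacy.

**The hard distribution.** Put $\sigma^2=\kappa D/\varepsilon^2$. We choose a small constant $\eta$ depending on $\kappa$, and later a constant $\tau\le\eta$ depending on $\kappa$ and $\eta$. Let $\alpha=\eta$ in case (a) and $\alpha=1-\eta$ in case (b). Set
$$k=\lceil\alpha D/\varepsilon\rceil,\qquad r=\eta\tau,\qquad s=\eta r,\qquad m=\Big\lceil\frac{\sigma\sqrt d}{(1-\eta)kr}\Big\rceil .$$
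By (R), $m=\Theta(\sqrt{d/D})\to\infty$ and $mk=o(n)$. For $j\in[m]$, draw independently
$$\theta\sim\mathcal N(0,\tau^2I_d),\qquad u_j\sim\mathcal N(0,\tau I_d),\qquad w_j\sim\mathcal N(0,I_d),$$
and let $c_j=\theta+u_j$ and $\xi_j=c_j+w_j$. Form $m$ groups of $k$ clients. Every client in group $j$ holds the projection of $(1-\eta)\xi_j/\sqrt d$ onto the unit ball. All other clients hold $0$. Since $(1-\eta)^2(1+\tau+\tau^2)<1$, the projection changes a vector with probability $e^{-\Omega(d)}$.

Suppose that, for infinitely many $d$, some private protocol has $\mathbb E\|n\hat\mu-n\mu\|^2\le\sigma^2d$. Then $\sqrt d\,n\hat\mu/((1-\eta)km)$ estimates $\frac1m\sum_j\xi_j$ with root mean square error at most $(r+o(1))\sqrt d$. As $m\to\infty$, it estimates $\theta$ with the same bound.

Project this estimate onto the ball of radius $\sqrt d$, and round it to an $\eta r\sqrt d$-net of that ball of size $e^{O(d)}$. The result $\hat\theta$ is a post-processing of $\hat\mu$, and
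$$H(\hat\theta)=O(d),\qquad \mathbb E\|\hat\theta-\theta\|^2\le(1+\eta+o(1))^2r^2d.\tag{4}$$

**The test direction.** Let $Z\sim\gamma_d$ be independent of everything else, and put
$$y=\theta+sZ,\qquad f=-\mathbb E[Z\mid R_0,\hat\theta,y],\qquad F=\tfrac1d\mathbb E\|f\|^2.$$
Fix a measurable version of $f$ as a function of $(R_0,\hat\theta,y)$. Jensen's inequality gives
$$\mathbb E[e^{\langle v,f\rangle}\mid R_0]\le e^{\|v\|^2/2}\ \text{ for all }v,\qquad \mathbb E\|f\|^4\le3d^2.\tag{5}$$
We have $\mathbb E\langle f,\hat\theta-y\rangle=-\mathbb E\langle Z,\hat\theta-\theta-sZ\rangle=sd$. By (4), $\mathbb E\|\hat\theta-y\|^2\le(1+2\eta)^2r^2d$ for large $d$. Cauchy–Schwarz therefore yields
$$\sqrt F\ge\frac{s}{(1+2\eta)r}=\frac\eta{1+2\eta}.\tag{6}$$
Let $U=f/\|f\|$, or a fixed unit vector if $f=0$. With an independent uniform index $J\in[m]$, the test statistic is $L=\langle w_J,U\rangle$.

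**What privacy implies.** If the inputs of group $J$ are replaced by zeros, then $w_J$ is independent of $U$, so $L$ is standard normal. Apply group privacy conditionally on $J$ and all the Gaussian variables. For $t\ge0$ and either sign,
$$\Pr(\pm L\ge t)\le e^{k\varepsilon}\big(e^{-t^2/2}+k\delta\big).\tag{7}$$
Here $k\varepsilon=\alpha D+O(1)$ and $\ln k=o(D)$. In particular $\Pr(|L|\ge2\sqrt D)\le e^{-\Omega(D)}$. Since $|L|\le\|w_J\|$ and $\ln d=o(D)$, Cauchy–Schwarz gives
$$\mathbb EL^4\le16D^2+O(d^2)e^{-\Omega(D)}\le17D^2.\tag{8}$$

**What accuracy implies.** Let $\bar\theta=\mathbb E[\theta\mid R_0,\hat\theta,y]=y+sf$. Then $\mathbb E\|\theta-\bar\theta\|^2=s^2d(1-F)$. Given $(y,\xi_1,\dots,\xi_m)$, the vector $\theta$ is isotropic Gaussian and independent of $\bar\theta$. Its deviation from its conditional mean, multiplied by its conditional precision, is the second argument below. Hence
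$$d=\mathbb E\Big\langle\theta-\bar\theta,\ \frac\theta{\tau^2}+\frac{\theta-y}{s^2}+\sum_j\frac{\theta-\xi_j}{1+\tau}\Big\rangle
=d(1-F)\Big(\frac{s^2}{\tau^2}+1\Big)+s\sum_j\mathbb E\langle f,w_j\rangle .$$
For the last term we used that $f$ depends on $(u_j,w_j)$ only through their sum, and that $\mathbb E[w_j\mid u_j+w_j]=(u_j+w_j)/(1+\tau)$.

By (6), $s^2/\tau^2=\eta^4\le\eta F$. Using (6) again and the definition of $m$, for large $d$,
$$\mathbb E\big[\|f\|L\big]\ge\frac{(1-\eta)Fd}{sm}\ge(1-5\eta)\frac k\sigma\sqrt{Fd}.$$
Put $h=(1-6\eta)k/\sigma$. Since $\mathbb E\|f\|\le\sqrt{Fd}$ and $k/\sigma\ge\alpha\sqrt{D/\kappa}$,
$$\mathbb E\big[\|f\|(L-h)\big]\ge c\sqrt{dD},\tag{9}$$
where $c>0$ depends only on $\kappa$ and $\eta$.

By (8), the event $\|f\|<\beta\sqrt d$ contributes at most $3\beta\sqrt{dD}$ to (9). By (5) and (8), $\mathbb E[\|f\|^2L^2]\le8dD$. Taking $\beta=\min(c/6,1/2)$ and applying Cauchy–Schwarz, we obtain
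$$\Pr\big(L\ge h,\ \|f\|\ge\beta\sqrt d\big)\ge p_0:=c^2/32.\tag{10}$$
Neither $\beta$ nor $p_0$ depends on $\tau$.

In case (b), take $\tau=\eta$, with $\eta$ so small that $(1-6\eta)^2(1-\eta)>2\kappa$. Then (7) gives $\Pr(L\ge h)\to0$, contradicting (10). From now on we consider case (a).

**The server's posterior.** Let $W_j$ consist of $c_j$, $R_0$, and the seeds and messages of group $j$. Let $\nu_j$ be the law of $w_j$ given $W_j$, and let $\bar w_j$ be its mean. The vector $w_j$ influences $f$ only through the messages of group $j$, and it is independent of $c_j$ and of all other sources of randomness. Therefore $w_j$ is independent of $f$ given $W_j$. In particular,
$$\bar L:=\langle\bar w_J,U\rangle=\mathbb E[L\mid J,W_J,f].$$
Thus (8) and (9) hold with $\bar L$ in place of $L$, and so does (10).

Let $\pi_j$ be the probability of the observed messages of group $j$, given $c_j$, $R_0$ and the group's seeds. Bayes' rule gives $\nu_j\le\gamma_d/\pi_j$. Kraft's inequality gives $\mathbb E\ln(1/\pi_j)\le kb=o(d)$. With $\Lambda=\sqrt{(kb+1)d}=o(d)$, Markov's inequality shows that
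$$\nu_J\le e^\Lambda\gamma_d\qquad\text{with probability }1-o(1).\tag{11}$$

For a measure $\nu$ with mean $\bar w$, call a unit vector $u$ *$(t,\zeta)$-thin* if
$$\nu\{w:\langle w-\bar w,u\rangle\ge t\}<e^{-(1+\zeta)t^2/2}.$$
The next lemma, proved in Appendix A.2, says that thin directions are rare.

**Lemma 5.4.** *For all $\zeta,\beta\in(0,1)$ there is $c_0>0$ with the following property. Let $\Lambda=o(d)$, $t^2=o(d)$ and $\ln d=o(t^2)$. For large $d$, every probability measure $\nu\le e^\Lambda\gamma_d$ and every random vector $f$ with $\mathbb Ee^{\langle v,f\rangle}\le e^{\|v\|^2/2}$ for all $v$ satisfy*
$$\Pr\big(\|f\|\ge\beta\sqrt d\ \text{ and }\ f/\|f\|\text{ is }(t,\zeta)\text{-thin for }\nu\big)\le e^{-c_0d}.$$

**Decoupling the direction from the posterior.** Take $\zeta=\eta^2$ and $t=\sqrt{2D}-h$, which is $\Theta(\sqrt D)$ for small $\eta$. Let $\mathcal B_j$ be the event that $\nu_j\le e^\Lambda\gamma_d$, $\|f\|\ge\beta\sqrt d$, and $U$ is thin for $\nu_j$.

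If $f$ and $W_j$ were independent given $R_0$, then (5) and Lemma 5.4 would bound the probability of $\mathcal B_j$ by $e^{-c_0d}$. Data processing for relative entropy therefore gives
$$\Pr(\mathcal B_j)\le\frac{I(f;W_j\mid R_0)+\ln2}{c_0d}.$$
Since $Z$ is independent of all other variables, and $W_j$ depends on $\theta$ only through $c_j$,
$$I(f;W_j\mid R_0)\le I(\theta;c_j)+I(\hat\theta;W_j\mid\theta,R_0).$$
The first term equals $\frac d2\ln(1+\tau)\le\tau d/2$. The variables $W_1,\dots,W_m$ are independent given $(\theta,R_0)$, so the second terms sum to at most $H(\hat\theta)=O(d)$. This step uses the independence of the secret seeds.

Choose $\tau=\min(\eta,c_0p_0/2)$. Since $m\to\infty$,
$$\Pr(\mathcal B_J)\le p_0/4+o(1).\tag{12}$$

**Comparing the tails.** By (10) for $\bar L$, (11) and (12), with probability at least $p_0/2$ we have $\bar L\ge h$ and $U$ is not thin for $\nu_J$. Given $(J,W_J,f)$, we have $L=\bar L+\langle w_J-\bar w_J,U\rangle$ with $w_J\sim\nu_J$. Consequently,
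$$\Pr\big(L\ge\sqrt{2D}\big)\ge\frac{p_0}2\,e^{-(1+\eta^2)(\sqrt{2D}-h)^2/2}
=\exp\Big(-D\big[1-\eta\sqrt{2/\kappa}+O_\kappa(\eta^2)+o(1)\big]\Big).$$
By (7), the same probability is at most $\exp(-D[1-\eta-o(1)])$. Since $\kappa<2$, these bounds contradict each other when $\eta$ is small enough. $\square$

## 6 Conclusion

In regime (R) with $n=o(d/\varepsilon)$, the Gaussian mechanism can be matched with $O(1+n\varepsilon^2/D)$ bits per client. Improving its leading constant requires $\Omega(d\varepsilon/D)$ bits, and $\omega(d\varepsilon\ln n/D)$ bits suffice to halve it. Gaussian noise is thus the right target for heavily compressed protocols, but reaching it still loses a factor between two and four.

Our results are asymptotic and give no numerical guarantee at a value such as $\delta=10^{-5}$. We leave a factor $\ln n$ in the threshold, and we do not determine $\kappa^*(\infty)$ within $[\frac12,1]$. The converse does not cover further interaction or a secret seed common to all clients. We also do not give an efficient or streaming version of Algorithm 1.

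## A Proofs

### A.1 Proof of Theorem 4.1

We use the parameters of Section 4, and implicit constants may depend on $N$. The hypotheses give
$$(1-\eta)\varepsilon\le q\varepsilon_0\le\varepsilon,\qquad \sigma^2=\Theta(D),\qquad \Delta^2\ln n=o(D),\qquad \lambda=o(1).$$
In particular, $\lambda\le\varepsilon_0$ and $\Delta^2\le d$ for large $d$. By Lemma 3.2, the expected message length is at most an absolute constant times $qd/\Delta^2$. This is at most $b$ if $C_1$ is large enough.

**Neighboring densities.** Assigning weight $-1$ to the indices in $X'$ shows that $\psi_{X\setminus X'}\le e^{\lambda|X'|}\psi_X$. Since $K_X\le\varphi_X\le\psi_X$ for every $X$, it follows that $Q_X\le\psi_X$. We claim that for $i\in X$,
$$e^{-\varepsilon_0}Q_{X\setminus i}\le Q_X\le e^{\varepsilon_0}Q_{X\setminus i}+\tfrac\delta4\psi_X.\tag{13}$$
In the definition of $Q_X$, the terms with $i\in X'$ have maximum exactly $e^{-\varepsilon_0}Q_{X\setminus i}$. A term with $i\notin X'$ is at most
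$$e^{-\varepsilon_0|X'|}\max\big(e^{\varepsilon_0}K_{(X\setminus i)\setminus X'},\tfrac\delta4\psi_{X\setminus X'}\big)\le\max\big(e^{\varepsilon_0}Q_{X\setminus i},\tfrac\delta4\psi_X\big).$$
This proves (13).

**The mass of the floor.** Define
$$\mathcal P_X=\{x:|\langle x,v_i\rangle|\le\lambda\sigma^2\text{ for all }i\in X\}.$$
Since $\|v_i\|\le3\Delta$, its complement has $\varphi$-measure at most $2n\cdot n^{-8}\le n^{-6}$.

For $v=\sum_iw_iv_i$ we have $\langle x,v\rangle\le\lambda\sigma^2\|w\|_1+\operatorname{dist}(x,\mathcal P_X)\|v\|$. Completing the square gives
$$\psi_X(S_X+x)\le\varphi(x)\exp\big(\operatorname{dist}(x,\mathcal P_X)^2/2\sigma^2\big).$$
Choose $a\ge1$ with $\bar\Phi(a)=n^{-6}$. By (3) and the inequality $\bar\Phi(a+r)\le\bar\Phi(a)e^{-ar-r^2/2}$,
$$\int\psi_X\le1+\int_0^\infty re^{r^2/2}\,\bar\Phi(a+r)\,dr\le1+n^{-6}.\tag{14}$$
Hence step 4 of the algorithm is well defined.

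**A geometric lemma.** It remains to show that the correction leaves typical outputs alone. The factor two comes from the following inequality.

**Lemma A.1.** *Let $a_1,\dots,a_m$ be linearly independent, with $m\ge N$ and $\|a_l\|^2\le1+\eta$. Let $E_j$ be the squared distance from $a_1+\dots+a_j$ to $\operatorname{span}(a_{j+1},\dots,a_m)$, and let $\rho_j=(\frac N{N+1})^{(j-N)_+}$. Suppose that $M\ge0$ and $E_j\ge M(j-N)$ for all $j\in[m]$. Then*
$$(1-\rho_m)M\le(2N+1)(1+\eta).$$
*If also $E_m\ge Mm$, the factor $1-\rho_m$ may be omitted.*

*Proof.* Apply Gram–Schmidt in the order $a_m,\dots,a_1$ to obtain $e_m,\dots,e_1$. With $E_0=0$,
$$E_j-E_{j-1}=\Big(\sum_{l\le j}\langle a_l,e_j\rangle\Big)^2.$$
Summing geometric series gives $\sum_{l\le j}1/\rho_{l-1}\le N/\rho_j$ and $\sum_{l\ge1}\rho_{l-1}=2N+1$. By Cauchy–Schwarz,
$$\sum_{j\le m}\rho_j(E_j-E_{j-1})\le N\sum_{j\le m}\sum_{l\le j}\rho_{l-1}\langle a_l,e_j\rangle^2\le N(2N+1)(1+\eta).$$
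The left side equals $\sum_{j<m}(\rho_j-\rho_{j+1})E_j+\rho_mE_m$, and its coefficients are nonnegative. Substituting $E_j\ge M(j-N)_+$ bounds it below by $M\sum_{N<j\le m}\rho_j=MN(1-\rho_m)$. The hypothesis $E_m\ge Mm$ adds $MN\rho_m$. $\square$

**A good event.** Let $m_0$ be the least integer with $\rho_{m_0}\le\eta$. Put
$$\ell=\Big\lceil\frac{\ln(4/\delta)}{N\varepsilon_0}\Big\rceil=\Theta(D),\qquad M_0=\frac{2\sigma^2\varepsilon_0}{\ell}=(2+o(1))(1+6\eta)N.$$
For every client with $g_i\ne0$, active or not, write $v_i=g_i+z_i$. The $z_i$ are independent $\mathcal N(0,\frac{\Delta^2}dI_d)$ vectors, and they are independent of the activity coins.

A standard Gaussian $d\times j$ matrix has operator norm above $\sqrt d+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t^2$ to be a large constant times $D\ln n$, and take a union bound over index sets of size at most $m_0\ell$. Also $\Pr(\|z_i\|>2\Delta)\le e^{-d/2}$. So, except with probability $\delta/4$,
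$$\|v_i\|\le3\Delta\ \text{ for all }i,\qquad \Big\|\sum_iw_iz_i\Big\|^2\le\Gamma\|w\|^2\ \text{ whenever }|\operatorname{supp}w|\le m_0\ell,\tag{15}$$
where $\Gamma=O(\Delta^2\ln n)=o(D)$.

**Lemma A.2.** *For large $d$, on the event (15), every set $X$ of clients with nonzero inputs satisfies $K_X=\varphi_X$ on $S_X+\mathcal P_X$.*

*Proof.* Suppose that $K_X(y)<\varphi_X(y)$ at $y=S_X+x$ with $x\in\mathcal P_X$. Starting from $X_0=X$, we remove clients one at a time while maintaining
$$K_{X_j}(y)<e^{-\varepsilon_0j}\varphi(x).$$
We stop if $\varphi_{X_j}(y)$ is below this threshold. Otherwise, the recursion provides $i\in X_j$ such that both $e^{\varepsilon_0}K_{X_j\setminus i}(y)$ and $\frac\delta4\psi_{X_j}(y)$ are below it, and we remove $i$. The process stops after some number $k\ge1$ of removals. Relabel the removed clients $1,\dots,k$ in order.

Expand the Gaussian densities and use $x\in\mathcal P_X$. For $j<k$ and all $w\in\mathbb R^{\{j+1,\dots,k\}}$, we get
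$$\frac1{2\sigma^2}\Big\|\sum_{i\le j}v_i-\sum_{j<i\le k}w_iv_i\Big\|^2+\lambda j+2\lambda\|w\|_1>\varepsilon_0j-\ln(4/\delta)\ge\varepsilon_0(j-N\ell).\tag{16}$$
The stopping condition gives
$$\frac1{2\sigma^2}\Big\|\sum_{i\le k}v_i\Big\|^2>(\varepsilon_0-\lambda)k.\tag{17}$$

Split the removed clients into consecutive blocks of size $\ell$, and keep the first $m=\min(\lfloor k/\ell\rfloor,m_0)$ blocks. Let $a_l\in\mathbb R^d\oplus\mathbb R^m$ consist of the average of the $g_i$ in block $l$, followed by $\sqrt\eta$ times the $l$-th standard basis vector. These vectors are linearly independent and have squared norms at most $1+\eta$. We check the hypotheses of Lemma A.1 with $M=(1-2\eta)M_0$.

If $k>m_0\ell$, then $m=m_0\ge N$ and $\rho_m\le\eta$.

If $k\le m_0\ell$, then (15) and (17) give $\|\sum_{i\le k}g_i\|^2\ge(1-o(1))M_0\ell k$. The left side is at most $k^2$, so $m\ge2N$. Discarding the incomplete block changes the sum by at most $\ell$ in norm. Hence
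$$\sqrt{E_m}\ge(1-o(1))\sqrt{M_0m}-1\ge(1-\eta)\sqrt{M_0m},$$
and so $E_m\ge Mm$.

In either case, consider $N<j\le m$ with $j\ell<k$. The coefficients attaining the distance $E_j$ have squared norm at most $E_j/\eta\le2m_0^2/\eta=O(1)$, because of the appended coordinates. Apply (16) at index $j\ell$, giving each client in blocks $j+1,\dots,m$ the coefficient of its block and all later clients weight zero.

This combination has $O(D)$ coefficients, each of size $O(1)$. By (15), its noise part has norm $o(D)$, and the terms containing $\lambda$ are $o(D)$. Therefore
$$\frac{\ell^2E_j}{2\sigma^2}+o(D)\ge\varepsilon_0\ell(j-N),$$
which gives $E_j\ge M_0(j-N)-o(1)\ge M(j-N)$. The remaining cases, $j\le N$ and $j\ell=k$, are trivial or covered by $E_m\ge Mm$.

Lemma A.1 now yields $(1-\eta)(1-2\eta)M_0\le(2N+1)(1+\eta)$. Equivalently,
$$(1-\eta)(1-2\eta)(1+6\eta)\le(1+\eta/2)(1+\eta)+o(1).$$
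This is false for $\eta\le1/20$ and large $d$. All error terms above are uniform in the inputs, $X$ and $y$. $\square$

**Privacy.** Fix two neighbors that differ at client $i$. Use the same $z_j$ for all other clients, and condition on noise vectors for which (15) holds on the input with $g_i\neq0$.

By Lemma A.2 and (14), $|\int Q_X-1|\le n^{-6}$ for every possible $X$. Hence $\Pr(y=\bot)=n^{-3}(1+O(n^{-3}))$, which changes by a factor less than $e^{\varepsilon_0}$ when $i$ is removed. With (13) and (14), this shows that the outputs on $X$ and $X\setminus i$ are $(\varepsilon_0,\delta/2)$-indistinguishable.

Poisson subsampling at rate $q$ turns this guarantee into $(\ln(1+q(e^{\varepsilon_0}-1)),q\delta/2)=(\varepsilon,q\delta/2)$ (Balle et al., 2018). Averaging over the noise and adding the failure probability of (15) gives $(\varepsilon,\delta)$-DP.

**Accuracy.** By Lemma A.2 and $Q_X\ge K_X$, the output $y$ can be coupled to equal $S_X+\mathcal N(0,\sigma^2I_d)$, with no received vector discarded, except with probability $O(n^{-3})$. Projection does not increase the error, and the squared error is always at most $4$. Thus
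$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\sigma^2d}{q^2n^2}+\frac{1+\Delta^2}{qn}+O(n^{-3}).$$
The first term is at most $\frac{1+6\eta}{(1-\eta)^2}\frac{dD}{n^2\varepsilon^2}$. The other two are $o(dD/(n\varepsilon)^2)$, since $n=O(d/\varepsilon)$, $q=\Theta(\varepsilon)$ and $\Delta^2=o(D)$. $\square$

### A.2 Proof of Lemma 5.4

Put $a=\zeta/10$ and $c_0=a^2\beta^2/64$. Let $\mathcal E$ be the event in the lemma, and let $U=f/\|f\|$ on $\mathcal E$. Suppose that $\Pr(\mathcal E)>e^{-c_0d}$.

**A concentrated law on thin directions.** Let $\rho=1/(\beta^2d)$. Splitting according to the sign of $\langle v,f\rangle$ gives
$$\mathbb E\big[e^{\langle v,U\rangle}\mathbf 1_{\mathcal E}\big]\le1+\mathbb Ee^{\sqrt\rho\langle v,f\rangle}\le2e^{\rho\|v\|^2/2}.$$
Hence the function $v\mapsto\ln\mathbb E[e^{\langle v,U\rangle}\mathbf 1_{\mathcal E}]-\rho\|v\|^2$ has a maximizer $v_*$. Comparison with $v=0$ shows that $\rho\|v_*\|^2/2\le c_0d+\ln2$.

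Let $\pi$ be the law of $U$ on $\mathcal E$, reweighted by $e^{\langle v_*,U\rangle}$ and normalized. It is carried by thin directions. Stationarity at $v_*$ shows that its mean is $\bar u=2\rho v_*$. Thus $\|\bar u\|^2\le8c_0/\beta^2+o(1)$, and $\|\bar u\|\le a/2$ for large $d$. Maximality of $v_*$ gives
$$\int e^{\langle v,u-\bar u\rangle}\,d\pi(u)\le e^{\rho\|v\|^2}\qquad\text{for all }v.\tag{18}$$

**Points with Gaussian tails under $\pi$.** Let $p=\bar\Phi((1+3a)t)=\exp(-(1+3a)^2t^2/2-o(t^2))$, and define
$$A=\Big\{z:\ \pi\{u:\langle z,u\rangle\ge(1+3a)t\}\ge p/2,\ \ \langle z,\bar u\rangle\le at\Big\}.$$
The $\pi$-probability in this definition has $\gamma_d$-average $p$. So the first condition holds on a set of Gaussian measure at least $p/2$. The second condition fails on a set of measure at most $e^{-2t^2}=o(p)$. Therefore $\gamma_d(A)\ge p/4$.

**Transfer to $\nu$.** Since $\nu\le e^\Lambda\gamma_d$, every unit linear functional has second moment $O(\Lambda+1)=o(d)$ under $\nu$. Thus $\|\bar w\|=o(\sqrt d)$. Also, since $at\ge1$ for large $d$, Cantelli's inequality gives
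$$\nu\{w:\langle w-\bar w,\bar u\rangle\ge-at\}\ge1/d.$$
Put $R^2=4(\Lambda+\ln(8d/p))=o(d)$. By (2), $\nu\{\operatorname{dist}(\cdot,A)\ge R\}\le1/(2d)$. Hence a set of points $w$ of $\nu$-measure at least $1/(2d)$ satisfies both $\langle w-\bar w,\bar u\rangle\ge-at$ and $\operatorname{dist}(w,A)<R$.

For such a $w$, write $w-\bar w=z+v$ with $z\in A$ and $\|v\|\le R+\|\bar w\|=o(\sqrt d)$. Then
$$\langle w-\bar w,u\rangle=\langle z,u\rangle-\langle z,\bar u\rangle+\langle w-\bar w,\bar u\rangle+\langle v,u-\bar u\rangle.$$
The first term is at least $(1+3a)t$ with $\pi$-probability at least $p/2$. The second and third terms are each at least $-at$. By (18) and Chernoff's bound, the last term is below $-at$ with probability at most
$$\exp\Big(-\frac{a^2t^2}{4\rho(R+\|\bar w\|)^2}\Big)=e^{-\omega(t^2)}\le p/4.$$
It follows that
$$(\nu\otimes\pi)\{\langle w-\bar w,u\rangle\ge t\}\ge\frac p{8d}>e^{-(1+\zeta)t^2/2}$$
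for large $d$, because $(1+3a)^2<1+\zeta$ and $\ln d=o(t^2)$. This is impossible, since $\pi$ is carried by thin directions. $\square$

### A.3 Proof of Theorem 5.3

Fix $\kappa\in(0,2)$ and put $\varrho=\kappa dD/(n\varepsilon)^2$. Draw the cohorts independently from the distribution in Theorem 5.1(a). We may assume that the MSE is finite. Let
$$\mathbf\Sigma=\mathbb E\big[(\mathbf O-\mathbf{AG})(\mathbf O-\mathbf{AG})^\top\big],$$
and let $a_t$ be column $t$ of $\mathbf A$. If $v\in\mathbb R^T$ and $\langle v,a_t\rangle\ne0$, then
$$\frac1{\langle v,a_t\rangle}\Big(v^\top\mathbf O-\sum_{t'\ne t}\langle v,a_{t'}\rangle\mathbf G_{t'}\Big)$$
estimates the mean of cohort $t$ with MSE $v^\top\mathbf\Sigma v/\langle v,a_t\rangle^2$.

This estimator is a private one-message protocol for cohort $t$. Its public randomness consists of $R_0$, the other cohorts' inputs, and the releases before round $t$. These are independent of the inputs and seeds of cohort $t$. The server samples its earlier state given this randomness and simulates the later rounds itself.

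Theorem 5.1(a) therefore gives $v^\top\mathbf\Sigma v\ge\varrho\langle v,a_t\rangle^2$ for all $v$ and $t$, once $d$ exceeds a threshold independent of $T$ and $\mathbf A$. With $\mathbf B=(\mathbf\Sigma/\varrho)^{1/2}$, this reads $|\langle v,a_t\rangle|\le\|\mathbf Bv\|$ for all $v$. Hence $a_t=\mathbf Bc_t$ for some $c_t$ with $\|c_t\|\le1$. This is a feasible factorization of $\mathbf A$, so
$$\mathbb E\|\mathbf O-\mathbf{AG}\|_F^2=\varrho\|\mathbf B\|_F^2\ge\varrho\,\mathsf{opt}(\mathbf A).$$

For attainment, let every client transmit $\mathcal N(g_i,s^2I_d)$ by Lemma 3.2, with $s^2=O(1/b)$. Run the optimally factorized Gaussian matrix mechanism on the received averages. The simulation noise is additive, and its law does not depend on the current inputs or the past. Using the same noise for two neighboring streams keeps their difference unchanged, so adaptive privacy is preserved. The additional MSE is $O(d\|\mathbf A\|_F^2/(nb))$, which is of lower order under the stated condition on $b$. $\square$
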